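\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\renewcommand{\Re}{\operatorname{Re}}

\title{The Mean and Variance of One Observable\\ Generically Determine Hidden Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ensemble with an unknown initial density is transported by an unknown ordinary differential equation with an unknown number of hidden variables. Only the mean and the variance of one coordinate are recorded. It is proved that these two functions, on an arbitrarily short time interval, generically determine the dimension, the vector field and the initial density, up to a change of the hidden coordinates. Uniqueness holds among Baire-generic entire vector fields and generic smooth densities, provided that one of the two ensembles being compared has its compact support in a certain open set of full measure. The dynamics may be multistable, oscillatory or chaotic. The proof shows that, along almost every ray in a sector of complex time, almost every real characteristic of a generic field converges to a sink. At a sink the two moments form a triangular system for the whole model. For ensembles that relax to a stable equilibrium in real time, the hypotheses are explicit and the mean alone never suffices. In that case every finite Taylor jet of the model can be estimated from a fixed number of snapshots at a rate arbitrarily close to the parametric one.
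\end{abstract}

\section{Introduction}

Let a scalar observable $x$ and a latent vector $y$ evolve together according to
\begin{equation}\label{eq:ode}
\dot q=R(q),\qquad q=(x,y)\in\R\times\R^{d-1},\qquad q(0)\sim f .
\end{equation}
The joint density solves the Liouville equation, whose characteristics are the orbits of the flow $\Phi_t$ of $R$. When individuals cannot be followed in time, as in destructive assays or dense particle clouds, only statistics of the marginal law of $x(t)$ are available. The simplest are
\begin{equation}\label{eq:data}
\mu_k(t)=\int x(\Phi_tq)^k f(q)\,dq,\qquad k=1,2 .
\end{equation}

Wang and Jacobs \cite{WJ} fit $R$ to moments of this kind by stochastic gradient descent along characteristics, and their first two experiments use exactly $\mu_1$ and $\mu_2$. Their identifiability statement is local. It takes $d$ and $f$ as known, allows finitely many parameters, and assumes that a sensitivity Gramian is positive definite. It does not say whether the data determine the hidden dynamics when no model form is given, or even how many hidden variables there are. In a sequel, Wang, George and Jacobs \cite{WGJ} recall that marginals do not fix the coupling between times among general processes. They find numerically that autonomous hidden-state models recover this coupling much better than models without hidden states, and they list a data-driven choice of the hidden dimension as a next step. A count of variables is discouraging: the data \eqref{eq:data} are two functions of one variable, while $R$ and $f$ are functions of $d$ variables.

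For trajectory data the corresponding questions have classical answers. A generic scalar output determines the state \cite{Takens,Aeyels}, and minimal analytic realizations are unique \cite{Sussmann}. These theorems use the outputs of individual trajectories, which averaging removes. A model with $p$ parameters needs only $2p+1$ generic measurements \cite{Sontag,WS}, but such results count the measurements needed to separate models that are already distinguishable.

For snapshot data, the nonlinear theory concerns mainly fully observed states. Following the linear case \cite{Guan}, Botvinick-Greenhouse and Yang \cite{BY} recover a vector field from its action on more than $2d+1$ generic densities. Yu and Li \cite{YL} recover the drift and diffusion of an elliptic equation from the evolution of one generic density. Both observe densities on the whole state space.

With hidden variables, a large part of the model has been taken as known. Ensemble observability \cite{Zeng} recovers $f$ when the dynamics are given. Moment equations decide identifiability for parametric, nearly linear stochastic models \cite{Browning}. Closest to the present data is the work of An, Kevrekidis, Lu and Maggioni \cite{An}, who learn an observation function from first and second moments when the law of the hidden process is known. To our knowledge, no earlier theorem recovers the dimension, a nonparametric vector field and the initial law together from finitely many moments of one coordinate.

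In this paper it is proved that $\mu_1$ and $\mu_2$ generically determine all three (Theorem~\ref{thm:main}). The mechanism is easiest to see at a sink $p$ with rationally independent eigenvalues $\lambda$. Write $x=x(p)+h(z)$ in linearizing coordinates, and let $m_\nu$ be the mean of $z^\nu$ under $f$. The first two moments of $x-x(p)$ are series in $e^{(\nu\cdot\lambda)t}$ with coefficients $h_\nu m_\nu$ and $(h^2)_\nu m_\nu$. The exponents are distinct, so a single time variable separates all multi-indices $\nu\in\mathbb N^d$. Since $(h^2)_\nu$ involves only coefficients of $h$ of lower order, the second moment gives $m_\nu$ and the first then gives $h_\nu$.

Three further steps turn this observation into a global theorem. The first shows that, for a generic field, almost every characteristic falls into a sink once time is rotated into the complex plane, whatever the real dynamics are. The second shows that a generic competing model with the same mean falls into sinks along the same ray. The third extends the local conjugacy at a complex sink to a global real one.

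Section~\ref{sec:forward} treats the forward problem in complex time, and Section~\ref{sec:inverse} proves the identifiability theorem. Section~\ref{sec:stability} treats ensembles that relax in real time. It proves uniqueness of the minimal observable model, necessity of the variance, and a nearly parametric rate.

\section{Characteristic forward problem in complex time}\label{sec:forward}

\paragraph{Notation}
The coordinates of $q$ are $q_1=x,q_2,\dots,q_d$. Let $\cE_d$ be the Fr\'echet space of entire maps $\C^d\to\C^d$ that are real on $\R^d$, with locally uniform convergence on $\C^d$. \emph{Generic} means belonging to a residual set. Equilibria are zeros of $R$ in $\C^d$, and $L=R\cdot\nabla$. The positive constants $c,C$ may change from line to line.

For an angle $\phi$ put $\omega=e^{i\phi}$. The \emph{$\phi$-orbit} of $q$ is the maximal solution $s\mapsto\Phi_{\omega s}q$, $s\ge0$, of $dq/ds=\omega R(q)$. A \emph{$\phi$-sink} is an equilibrium whose eigenvalues all satisfy $\Re(\omega\lambda_j)<0$. Define
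\[
\cB_\phi(R)=\{q\in\R^d:\text{the $\phi$-orbit of $q$ converges to a $\phi$-sink}\}.
\]
The pair $(\phi,q)$ is \emph{captured} if $q\in\cB_\phi(R)$. Capture persists under small changes of $(\phi,q)$, and under holomorphic perturbations of $R$ that are small near the closure of the orbit.

\subsection{Modal expansion at a sink}

Let $p$ be an equilibrium whose eigenvalues $\lambda=(\lambda_1,\dots,\lambda_d)$ are linearly independent over $\Q$. Suppose that each eigenvector $v_j$ of $A=DR(p)$ has nonzero $x$-component, and normalize that component to $1$. There is a unique formal series
\[
U(z)=p+\sum_jz_jv_j+O(|z|^2)\quad\text{with}\quad\sum_j\lambda_jz_j\partial_jU=R(U),
\]
because $\nu\cdot\lambda-A$ is invertible for $|\nu|\ge2$. If $p$ is a $\phi$-sink, $U$ converges by Poincar\'e's linearization theorem \cite{IY}. Write
\begin{equation}\label{eq:hP}
x(U(z))=x(p)+h(z),\qquad h(z)=\sum_{\nu\ne0}h_\nu z^\nu,\qquad h(z)^2=\sum_{\nu}P_\nu z^\nu .
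\end{equation}
Then $h_\nu=1$ and $P_\nu=0$ for $|\nu|=1$. In general $P_\nu$ depends only on the $h_{\nu'}$ with $|\nu'|<|\nu|$.

\begin{definition}[Visible equilibrium]
An equilibrium as above is \emph{visible} if $P_\nu\ne0$ for all $|\nu|\ge2$.
\end{definition}

For fixed $A$, each $P_\nu$ is a polynomial in the nonlinear Taylor coefficients of $R$ at $p$. For $|\nu|\ge2$ this polynomial is not zero. Indeed, with $u=q-p$, direct differentiation shows that
\begin{equation}\label{eq:example}
R=Au+(Au)_1\,u\quad\text{has}\quad U=p+\frac{\sum_j z_jv_j}{1-\sum_j z_j},\qquad P_\nu=(|\nu|-1)\frac{|\nu|!}{\nu!}.
\end{equation}

Let $f$ be a probability density carried by a compact set $K\subset\cB_\phi(R)$. Finitely many sinks $p$ are reached from $K$, and they split $K$ into disjoint compact sets $K_p$. Suppose that they are visible. Near $K_p$, the functions
\[
z_j(q)=e^{-\lambda_jt}\,(U^{-1}\Phi_tq)_j,\qquad t=\omega s,\quad s\text{ large},
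\]
do not depend on $s$ and form local holomorphic coordinates. The \emph{modal moments} of $f$ are
\begin{equation}
m_{p,\nu}=\int_{K_p}z(q)^\nu f(q)\,dq .
\end{equation}
The index $p$ is attached to $U,\lambda,h,P,m$ only when needed. The following expansion is standard in Liouville and Koopman theory \cite{GNPT,LM}.

\begin{lemma}[Modal expansion]\label{lem:modal}
Let $g$ be holomorphic near these sinks, with $g\circ U_p=\sum_\nu g_{p,\nu}z^\nu$. For $t=\omega s$ and $s$ large,
\begin{equation}\label{eq:modal}
\int g(\Phi_tq)f(q)\,dq=\sum_p\sum_\nu g_{p,\nu}\,m_{p,\nu}\,e^{(\nu\cdot\lambda_p)t},
\end{equation}
with coefficients bounded by $C^{|\nu|+1}$. If a series of this type is $O(e^{-cs})$ then, after equal exponents are collected, all terms with $\Re(\omega\,\nu\cdot\lambda_p)>-c$ vanish. In particular the sum determines the exponents that occur and their coefficients.
\end{lemma}

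\begin{proof}
Insert $\Phi_tq=U(e^{\lambda_1t}z_1,\dots,e^{\lambda_dt}z_d)$ and integrate the uniformly convergent series. Only finitely many exponents have $\Re(\omega\,\nu\cdot\lambda_p)$ above any given level. The nonzero terms of slowest decay add up to a real exponential times a nonzero trigonometric polynomial in $s$. Such a polynomial does not tend to zero, which proves the second assertion.
\end{proof}

\subsection{Regular vector fields}

The states at which the observed signal obeys a given Cauchy estimate form the set
\[
A_C(R)=\{q\in\C^d:\ |L^kx(q)|\le k!\,C^{k+1}\text{ for all }k\ge0\}.
\]
By local existence and Cauchy's inequalities, every bounded set lies in some $A_C(R)$.

\begin{assumption}[Regularity]\label{ass:reg}
A field $R\in\cE_d$ is called \emph{regular} if the following hold.
\begin{enumerate}[label=(R\arabic*),nosep]
\item Distinct equilibria have distinct $x$-coordinates. The eigenvalues at all equilibria, listed together with multiplicity, are linearly independent over $\Q$.
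\item Every equilibrium is visible.
\item For every $C$, there are arbitrarily large spheres about $0$ in $\C^d$ that miss $A_C(R)$.
\end{enumerate}
\end{assumption}

By (R1) no eigenvalue is zero, so the equilibria of a regular field are isolated.

\begin{lemma}[Regularity is generic]\label{lem:regular}
The regular fields form a residual subset of $\cE_d$.
\end{lemma}

\begin{proof}
Impose (R1) and (R2) only for equilibria with $|p|\le n$, integer relations with coefficients of modulus at most $n$, and $|\nu|\le n$. This defines an open set. To prove that it is dense, start from a real polynomial field. Its critical values lie in a proper algebraic subset of $\C^d$. After a small real constant is subtracted, the equilibria are therefore nondegenerate and finite in number. A real linear change of variables near the identity separates their $x$-coordinates.

By Hermite interpolation, a small real polynomial field vanishing at these equilibria can change their $n$-jets by any small amounts compatible with complex conjugation. It creates no new equilibrium in $|q|\le n$. The compatible families of jets are a real form of the complex space of all families of jets, and a nonzero holomorphic germ cannot vanish identically on a real form. Apply this first to the discriminants of the Jacobians $A$ and to the determinants $\det(e_1^\top A^k)_{0\le k<d}$. The eigenvalues become simple, hence locally holomorphic in the jets, and the eigenvectors acquire nonzero $x$-components. Apply it next to the finitely many integer combinations of eigenvalues. Apply it finally to the $P_\nu$, which are not identically zero by \eqref{eq:example}. This proves density.

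For (R3), the condition that $A_n(R)$ misses some sphere of radius greater than $n$ is open, by compactness of the sphere. Given a polynomial field $R_0$, put
\[
R=R_0+\varepsilon H,\qquad H=(q_2^N,\dots,q_d^N,0),\qquad N>\max(1,\deg R_0),
\]
and let $L_H=H\cdot\nabla$. If $L_H^kx(q)=0$ for all $k\ge0$, then $q_1$ vanishes along the $H$-orbit of $q$, hence so does $q_2$, and so on. Thus $q=0$. By compactness, finitely many of the $L_H^kx$ have no common zero on the unit sphere. Each $L_H^kx$ is homogeneous of degree $1+k(N-1)$, and $L^kx-\varepsilon^kL_H^kx$ has smaller degree. So $A_n(R)$ is bounded for every $\varepsilon\ne0$, and the condition is dense. Now intersect over $n$.
\end{proof}

\subsection{Almost every characteristic is captured}

Suppose that the $\theta$-orbits of a point $q$, for $\theta$ in a set $E$, all stay in the ball of radius $\rho$. Then, for some $r=r(R,\rho)>0$,
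\begin{equation}\label{eq:glue}
t\mapsto\Phi_tq\ \text{ is holomorphic and bounded by $\rho+1$ within distance $r$ of }\bigcup_{\theta\in E}e^{i\theta}[0,\infty).
\end{equation}
For one ray this is local existence. The neighborhoods of two rays meet in a convex set containing $0$, so the extensions agree there.

\begin{lemma}[Bounded orbits converge]\label{lem:dichotomy}
Let $R$ be regular and $q\in\C^d$. For almost every $\phi$, the $\phi$-orbit of $q$ is unbounded or converges to an equilibrium.
\end{lemma}

\begin{proof}
Let $E$ be the closed set of angles whose orbits stay in the closed ball of integer radius $\rho$, and let $\phi$ be a Lebesgue density point of $E$. Fix $\ell>0$. As $s\to\infty$, every angle within $2\ell/s$ of $\phi$ is within $o(1/s)$ of $E$. Hence, for large $s$, the disc $|t-\omega s|\le\ell$ lies in the region \eqref{eq:glue}. Cauchy's inequality gives $|R(\Phi_{\omega s}q)|\le(\rho+1)/\ell$. Since $\ell$ is arbitrary, $R$ tends to zero along the orbit. The limit set is connected and the equilibria are isolated, so the orbit converges.
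\end{proof}

\begin{lemma}[Only sinks attract mass]\label{lem:null}
Let $p$ be a hyperbolic equilibrium of $\omega R$ that is not a $\phi$-sink. The points of $\R^d$ whose $\phi$-orbits converge to $p$ form a Lebesgue null set.
\end{lemma}

\begin{proof}
The local stable manifold of $p$ is a complex submanifold of positive codimension \cite{IY}. So are its preimages under the maps $\Phi_{\omega n}$, $n\in\mathbb N$. The points in question therefore lie in countably many zero sets of nonzero local holomorphic functions. Each such set meets $\R^d$ in a null set.
\end{proof}

Generic escape of orbits is a familiar theme in holomorphic dynamics \cite{AL}. The next theorem needs a measure-theoretic statement of the opposite kind, because escaping orbits have to be caught.

\begin{theorem}[Capture in complex time]\label{thm:capture}
For generic $R\in\cE_d$ and almost every $\phi\in I:=(-\pi/4,\pi/4)$, the open set $\cB_\phi(R)$ has Lebesgue null complement in $\R^d$.
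\end{theorem}

\begin{proof}
Give the pairs $(\phi,q)\in I\times\R^d$ the product of the uniform and Gaussian laws, and let $\beta(R)$ be the probability of capture. By Fatou's lemma $\beta$ is lower semicontinuous, so its points of continuity form a residual set. By Lemma~\ref{lem:regular} it suffices to show that $\beta$ is discontinuous at every regular $R$ with $\beta(R)<1$. Put $\gamma=(1-\beta(R))/d$.

For all but countably many $\phi$, every equilibrium of $\omega R$ is hyperbolic. By Lemmas~\ref{lem:dichotomy} and \ref{lem:null} and Fubini's theorem, almost every uncaptured pair has an unbounded orbit. So some coordinate $q_k$ is unbounded along the orbit with probability at least $\gamma$.

For $\rho>0$, call a pair \emph{exiting} if its orbit starts in $\{|q_k|<\rho\}$ and first reaches $|q_k|=\rho$ at a time $s_*$ with $d|q_k|/ds>0$. Call it \emph{interior} if it is captured and its orbit closure lies in $\{|q_k|<\rho\}$. Along an orbit, $|q_k|^2$ is real analytic and has at most countably many critical values. By Fubini's theorem there are arbitrarily large $\rho$ for which
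\[
\mathbb P(\text{exiting})>0.9\gamma,\qquad \mathbb P(\text{interior})>\beta(R)-0.1\gamma .
\]

\emph{Step 1: a time change stops the exiting orbits.}
Let $R_n^\pm=\bigl(1\mp(q_k/\rho)^n\bigr)R$. Say that $R_n^\pm$ \emph{stops} an exiting pair if its $\phi$-orbit under $R_n^\pm$ converges to a point $q^\infty$ with
\begin{equation}\label{eq:stop}
\pm(q_k^\infty/\rho)^n=1,\qquad \Re\bigl(\omega R_k(q^\infty)/q_k^\infty\bigr)>0 .
\end{equation}
We claim that each exiting pair is, for all large $n$, stopped by at least one of the two fields.

The unperturbed orbit $Q(\tau)=\Phi_{\omega\tau}q$ is holomorphic near $[0,s_*]$, and $v=Q_k'(s_*)/Q_k(s_*)$ has $\Re v>0$. The perturbed orbit is $Q(\tau(s))$, where
\[
\tau'=1-W_n(\tau),\qquad\tau(0)=0,\qquad W_n=\pm(Q_k/\rho)^n .
\]
Choose the sign so that $\Re W_n(s_*)\ge0$. It is enough to show that every sequence of values of $n$ tending to infinity has a subsequence along which the pair is stopped. We may therefore assume that $W_n(s_*)\to w_*$, with $|w_*|=1$ and $\Re w_*\ge0$.

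On $[0,s_*]$ we have $|Q_k(s)|/\rho\le1-c(s_*-s)$. Hence $|W_n(\tau)|\le Ce^{-cn(s_*-s)}$ whenever $|\tau-s|\le1/n$. Put $\sigma=n(s-s_*)$ and $\zeta_n=n(\tau-s_*)$. Integration and a continuity argument give
\[
|\zeta_n(\sigma)-\sigma|\le Ce^{c\sigma}\qquad(-ns_*\le\sigma\le-\sigma_0),
\]
with $\sigma_0$ independent of $n$. Moreover $\zeta_n'=1-W_n(s_*+\zeta_n/n)$, and $W_n(s_*+\zeta/n)\to w_*e^{v\zeta}$ locally uniformly in $\zeta\in\C$. A subsequence of $\zeta_n$ thus converges, on compact intervals of existence, to a solution of $\zeta'=1-w_*e^{v\zeta}$ with $\zeta(\sigma)-\sigma\to0$ as $\sigma\to-\infty$. This equation is linear in $e^{-v\zeta}$, and it gives
\[
e^{-v\zeta(\sigma)}=w_*+e^{-v\sigma}.
\]
The right side could vanish only for $\sigma=0$ and $w_*=-1$, which is excluded. So $\zeta$ exists for all $\sigma$ and converges to a zero of $1-w_*e^{v\zeta}$. The derivative there is $-v$, so this zero is attracting and persists under perturbation. For large $n$ in the subsequence, $\tau(s)$ therefore converges to a zero of $1-W_n$ at distance $O(1/n)$ from $s_*$. This gives \eqref{eq:stop} and proves the claim.

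Also $R_n^\pm\to R$ locally uniformly on $\{|q_k|<\rho\}$, so each interior pair remains captured for large $n$. By Fatou's lemma we can fix an arbitrarily large $n$ and a sign such that $R'=R_n^\pm$ has two properties. The stopped pairs have probability greater than $0.4\gamma$. The interior pairs that are still captured have probability greater than $\beta(R)-0.1\gamma$.

\emph{Step 2: the stopping points are turned into sinks.}
Choose $\delta>0$ so that, with probability greater than $0.4\gamma$, the pair is stopped and $\Re(\omega R_k/q_k)>0$ on the closed polydisc of radius $2\delta$ about $q^\infty$. Next choose finitely many disjoint closed discs $D\subset\C$ of radius less than $\delta$, forming a family invariant under conjugation. We require that, with probability greater than $0.3\gamma$, the preceding event occurs and each $q_j^\infty$ with $j\ne k$ is interior to one of these discs, say $D_j$.

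To obtain the discs, add the laws of the $q_j^\infty$ and of their conjugates, and use only discs whose boundaries are null for this measure. Cover nearly all of its mass on the real axis by disjoint discs centered on the axis. Then apply the Vitali covering theorem for Radon measures \cite[Theorem 2.8]{Mattila} in the rest of the upper half-plane, and reflect.

Let $c_D$ be the center of $D$. Runge's theorem with interpolation at the centers, followed by symmetrization, gives a real polynomial $g$ with
\[
g(\zeta)=-(\zeta-c_D)(1+e_D(\zeta)),\qquad|e_D|<\tfrac12\quad\text{on each }D .
\]
Put $R''=R'+\varepsilon G$, where $\varepsilon>0$, $G_k=0$ and $G_j=g(q_j)$ for $j\ne k$.

Fix one of the selected pairs and write $\xi=q_k-q_k^\infty$ and $c_j=c_{D_j}$. For small $r$, the $\phi$-orbits of $R''$ in $\{|\xi|\le r\}\times\prod_{j\ne k}D_j$ satisfy
\[
\frac{d}{ds}|\xi|\le-c|\xi|,\qquad\frac{d}{ds}|q_j-c_j|\le-\frac{\varepsilon}{5}|q_j-c_j|+C|\xi|,
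\]
with $r,c,C$ independent of $\varepsilon$. The first inequality follows from $d\xi/ds=-n\omega(R_k/q_k)\xi+O(\xi^2)$. The second uses $R'=O(\xi)$ and $\cos(\pi/4)-\frac12>\frac15$. Consequently the open set
\[
\{|\xi|<r,\quad|q_j-c_j|+C|\xi|/c<\operatorname{radius}(D_j)\text{ for }j\ne k\}
\]
is forward invariant, and its orbits converge to the point $\xi=0$, $q_j=c_j$. The Jacobian there is triangular, with eigenvalues $-nR_k/q_k$ and $\varepsilon g'(c_j)$, so this point is a $\phi$-sink. The open set contains $q^\infty$ and does not depend on $\varepsilon$. The $R'$-orbit enters it, and hence so does the $R''$-orbit for small $\varepsilon$.

Pairs captured by $R'$ also remain captured for small $\varepsilon$, and no pair is both interior and exiting. Fatou's lemma gives $\beta(R'')>\beta(R)+0.2\gamma$ for small $\varepsilon$. The field $R''$ can be made arbitrarily close to $R$ on $|q|\le\rho/2$, and $\rho$ is arbitrarily large. Thus $\beta$ is discontinuous at $R$.
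\end{proof}

\section{Inverse problem: global identifiability}\label{sec:inverse}

In this section $K$ is a finite union of closed balls of positive radius in $\R^d$. Let $\cD(K)$ be the set of $C^\infty$ probability densities on $\R^d$ that vanish outside $K$. It is convex, and it is completely metrizable in the $C^\infty$ topology. Quantities belonging to a second model carry a tilde.

\begin{definition}[Equivalent models]
The models $(R,f)$ and $(\tilde R,\tilde f)$ are \emph{equivalent} if $d=\tilde d$ and there is a holomorphic automorphism $\Psi$ of $\C^d$, with $\Psi(\R^d)=\R^d$, such that
\[
x\circ\Psi=x,\qquad\Psi_*R=\tilde R,\qquad\Psi_\#f=\tilde f .
\]
\end{definition}

Equivalent models differ by a change of the latent coordinates. They give the same law to the whole path $x(\cdot)$, so even perfect trajectory data could not separate them.

\begin{theorem}[Two moments determine the hidden dynamics]\label{thm:main}
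For every $d\ge1$ there is a residual set $\cG_d\subset\cE_d$. For every $R\in\cG_d$ there are an open set $\Omega_R\subset\R^d$ with Lebesgue null complement and, for every $K$, a residual set $\cD_R(K)\subset\cD(K)$. These sets have the following property. Let
\[
R\in\cG_d,\quad K\subset\Omega_R,\quad f\in\cD_R(K),\qquad\tilde R\in\cG_{\tilde d},\quad\tilde f\in\cD_{\tilde R}(\tilde K),
\]
where $\tilde d$ and $\tilde K$ are arbitrary. Suppose that the characteristics from $K$ and $\tilde K$ exist on $[0,T]$, and that
\[
\mu_1(t)=\tilde\mu_1(t),\qquad\mu_2(t)=\tilde\mu_2(t)
\]
for infinitely many $t\in[0,T]$. Then $(R,f)$ and $(\tilde R,\tilde f)$ are equivalent. In particular $d=\tilde d$.
\end{theorem}

\begin{remark}[Scope]
Every smooth field is a $C^r$ limit, on compact sets, of fields in $\cG_d$. So $\cG_d$ contains fields with limit cycles, with several attractors and with robust chaos. For each $R\in\cG_d$, every probability density on $\R^d$ is an $L^1$ limit of densities $f$ covered by the theorem. Some restriction on the competitor is unavoidable, since an uncoupled latent variable can be appended to any model.
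\end{remark}

The proof occupies the rest of the section.

\subsection{Reconstruction at the sinks}

\begin{lemma}[Triangular reconstruction]\label{lem:recon}
Let $R$ be regular and $K\subset\cB_\phi(R)$, and suppose that all modal moments of $f$ are nonzero. Then $\mu_1$ and $\mu_2$ on the ray $\omega[0,\infty)$ determine $d$ and the number of sinks reached from $K$. For each of these sinks they determine $\lambda$, $x(p)$, $h$ and all $m_\nu$ with $\nu\ne0$, up to the ordering of the eigenvalues.
\end{lemma}

\begin{proof}
By (R1) the exponents $\nu\cdot\lambda_p$ with $\nu\ne0$ are distinct and nonzero. By Lemma~\ref{lem:modal} their coefficients in $\mu_1$ and $\mu_2$ are
\begin{equation}\label{eq:ab}
a_\nu=h_\nu m_\nu,\qquad b_\nu=\bigl(2x(p)h_\nu+P_\nu\bigr)m_\nu .
\end{equation}
For $|\nu|=1$ we have $a_\nu=m_\nu\ne0$. For $|\nu|\ge2$ we have $b_\nu-2x(p)a_\nu=P_\nu m_\nu\ne0$. So the set $E$ of nonzero exponents occurring in $\mu_1$ or $\mu_2$ consists of all the $\nu\cdot\lambda_p$ with $\nu\ne0$.

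By rational independence, the eigenvalues are the elements of $E$ that are not sums of two elements of $E$. Two eigenvalues belong to the same sink exactly when their sum lies in $E$. This gives the sinks, their spectra and $d$, and assigns each coefficient to its multi-index. Then
\begin{equation}\label{eq:recursion}
x(p)=\frac{b_{e_1}}{2a_{e_1}},\qquad m_{e_j}=a_{e_j},\qquad
\boxed{\,m_\nu=\frac{b_\nu-2x(p)a_\nu}{P_\nu},\quad h_\nu=\frac{a_\nu}{m_\nu}\,}\quad(|\nu|\ge2).
\end{equation}
Since $P_\nu$ depends only on coefficients of $h$ of lower order, this is a recursion in $|\nu|$.
\end{proof}

\subsection{The mean detects capture}

Lemma~\ref{lem:recon} can be applied to a competitor only if its ensemble is captured along the same ray. Singularities of individual characteristics could cancel in the mean. It is shown next that, for a generic density, they do not.

For $0<\delta<1$ let $\Sigma(\phi,\delta)=\{se^{i\theta}:s\ge0,\ |\theta-\phi|\le\delta\}$, and let $S(\phi,\delta)$ be its open $\delta$-neighborhood. For a holomorphic germ $u$ at $t=0$ put
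\[
\|u\|_{\phi,\delta}=\sup_{t\in S(\phi,\delta)}\bigl|e^{\delta\bar\omega t}u'(t)\bigr| ,
\]
with the value $\infty$ if $u$ does not extend holomorphically to $S(\phi,\delta)$.

\begin{lemma}[No cancellation]\label{lem:nocancel}
Let $R$ be regular and $K\not\subset\cB_\phi(R)$. Then the densities $f\in\cD(K)$ with $\|\mu_1\|_{\phi,\delta}<\infty$ form a meager set.
\end{lemma}

\begin{proof}
Write $X_q(t)=x(\Phi_tq)$ and $M_g=\int X_q\,g(q)\,dq$ as germs at $0$, and drop the indices on the seminorm. The sets $F_j=\{f\in\cD(K):\|M_f\|\le j\}$ are closed by Montel's theorem. Suppose that some $F_j$ has an interior point $f$. We show that each ball $B$ of $K$ lies in $\cB_\phi(R)$. To lighten notation, take $B$ to be the unit ball.

\emph{Step 1: a bound for all weights.}
There are $N$ and $\varepsilon_0>0$ such that $(1-\varepsilon)f+\varepsilon g\in F_j$ whenever $g\in\cD(K)$, $0<\varepsilon\le1$ and $\varepsilon\|g-f\|_{C^N}\le\varepsilon_0$. Then $\|M_g\|\le2j/\varepsilon$. Since $\|g\|_{C^N}$ is bounded below on $\cD(K)$, homogeneity gives
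\[
\|M_g\|\le C\|g\|_{C^N}
\]
for all smooth $g\ge0$ supported in $K$. By contraction, mollification and Montel's theorem, this extends to nonnegative $C^N$ functions supported in $B$. Put $w=(1-|q|^2)_+^{N+1}$. For a real polynomial $Q$, write $wQ=w(Q+\sup_B|Q|)-w\sup_B|Q|$. It follows that
\begin{equation}\label{eq:polybound}
\|M_{wQ}\|\le C\|Q\|_{C^N(B)} .
\end{equation}

\emph{Step 2: a bound for single characteristics.}
This step follows the polynomial method for separately analytic functions \cite{Siciak}. Fix $q\in B$; all constants will be uniform in $q$. For $n\ge1$ let $Q_n$ be the polynomial of degree at most $n$ with $\int QQ_nw=Q(q)$ for all $Q$ of degree at most $n$.

Markov's inequality $\sup_B|\nabla Q|\le n^2\sup_B|Q|$ \cite{Kellogg} shows that $|Q|\ge\frac12\sup_B|Q|$ on a ball of radius $1/(4n^2)$ inside $B$. So $\sup_B|Q|$ is at most $\|Q\|_{L^2(w)}$ times a constant multiple of a fixed power of $n$. Combining this with $\|Q_n\|_{L^2(w)}^2=Q_n(q)$ and with Markov's inequality gives $\|Q_n\|_{C^N(B)}\le Cn^A$ for some $A$.

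Put $u_n=M_{wQ_n}$. For a small $r>0$, the function $X_{q'}(t)$ is holomorphic and bounded for $|t|\le2r$ and complex $|q'|\le2$. On $B$ it differs from its Taylor polynomial of degree $n$ in $q'$ by $O(2^{-n})$. Hence $|u_n-X_q|\le Cn^A2^{-n}$ for $|t|\le2r$. Together with \eqref{eq:polybound}, this shows that $v_n=e^{\delta\bar\omega t}(u_{n+1}'-u_n')$ satisfies
\[
|v_n|\le Cn^A\ \text{ on }S(\phi,\delta),\qquad|v_n|\le Cn^A2^{-n}\ \text{ for }|t|\le r .
\]
Each point $t$ of the convex set $S(\phi,\delta/2)$ has distance at least $c(1+|t|)$ from the boundary of $S(\phi,\delta)$. The three-circles theorem, applied along a chain of $O(\log(2+|t|))$ discs from $0$ to $t$, therefore gives
\[
|v_n(t)|\le Cn^A2^{-n\eta(t)},\qquad\eta(t)=c(1+|t|)^{-A'},\qquad t\in S(\phi,\delta/2),
\]
for some $A'$. Summation over $n$ shows that $X_q'$ extends to $S(\phi,\delta/2)$, with
\[
|X_q'(t)|\le C(1+|t|)^{A'(A+1)}e^{-\delta\Re(\bar\omega t)} .
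\]
The right side decays exponentially in $|t|$. So $X_q$ is bounded on $S(\phi,\delta/2)$, uniformly in $q\in B$.

\emph{Step 3: convergence to a sink.}
Cauchy's inequalities give $|X_q^{(k)}(t)|\le k!\,C^{k+1}$ on $\Sigma(\phi,\delta/2)$. Along each ray of this sector, $L^kx(\Phi_tq)=X_q^{(k)}(t)$, so the orbit stays in $A_C(R)$ as long as it exists. By (R3) it cannot leave a fixed ball. By \eqref{eq:glue}, $\Phi_tq$ is holomorphic and uniformly bounded on the sector. Hence $|R(\Phi_tq)|\le C/|t|$ on $\Sigma(\phi,\delta/4)$.

The sets $\{\Phi_tq:q\in B,\ t\in\Sigma(\phi,\delta/4),\ |t|\ge s\}$ are bounded, connected and nested, so they shrink to a single equilibrium $p$ as $s\to\infty$. For all but finitely many $\theta$ near $\phi$, the point $p$ is hyperbolic for $e^{i\theta}R$. It is then a $\theta$-sink by Lemma~\ref{lem:null}. Thus $\Re(e^{i\theta}\lambda_j)\le0$ for all $\theta$ near $\phi$. Since $\lambda_j\ne0$, the inequality is strict at $\theta=\phi$, and $B\subset\cB_\phi(R)$.
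\end{proof}

\subsection{From a local to a global conjugacy}

The next lemma matches states that produce the same output, as in realization theory \cite{Sussmann}. Condition (R3) takes the place of completeness of the flows.

\begin{lemma}[Global extension]\label{lem:extend}
Let $R,\tilde R\in\cE_d$ be regular. Let $\psi$ be a local biholomorphism taking an equilibrium $p$ of $R$ to an equilibrium $\tilde p$ of $\tilde R$, with $x\circ\psi=x$ and $\psi_*R=\tilde R$. Then $\psi$ extends to an automorphism $\Psi$ of $\C^d$ with $\Psi(\R^d)=\R^d$. It is the only automorphism with $x\circ\Psi=x$ and $\Psi_*R=\tilde R$.
\end{lemma}

\begin{proof}
Consider the analytic set
\[
Z=\{(q,\tilde q)\in\C^d\times\C^d:\ L^kx(q)=\tilde L^kx(\tilde q)\text{ for all }k\ge0\}.
\]
It contains the graph of $\psi$. In the basis of normalized eigenvectors, the Jacobian of $(\tilde L^kx)_{0\le k<d}$ at $\tilde p$ is the invertible Vandermonde matrix $(\tilde\lambda_j^k)$. So $Z$ coincides with the graph near $(p,\tilde p)$.

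The only point of $Z$ over $p$ is $(p,\tilde p)$. Indeed, if $(p,\tilde q)\in Z$, then $x$ is constant along every $\theta$-orbit of $\tilde q$ under $\tilde R$. By (R3) these orbits stay in a fixed ball. By \eqref{eq:glue} and Liouville's theorem, $\tilde q$ is an equilibrium. Since $x(\tilde q)=x(\tilde p)$, condition (R1) gives $\tilde q=\tilde p$.

Let $Z_0$ be the irreducible component of $Z$ through $(p,\tilde p)$; it has pure dimension $d$. Take any open ball $B\ni p$ in $\C^d$ and choose $C$ with $B\subset A_C(R)$. Points of $Z$ over $B$ have $\tilde q\in A_C(\tilde R)$. By (R3) there is an open ball $\tilde B\ni\tilde p$ whose boundary misses $A_C(\tilde R)$. The projection $Z_0\cap(B\times\tilde B)\to B$ is then proper.

A proper projection of a pure $d$-dimensional analytic subset of $B\times\tilde B$ to $B$ is a finite branched covering \cite[Section 3]{Chirka}. By properness, the fibers over points near $p$ lie near $(p,\tilde p)$, so they are single points. The covering thus has one sheet. By Riemann's extension theorem it is the graph of a holomorphic map on $B$, and this map extends $\psi$.

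As $B$ is arbitrary, $\psi$ has an entire extension $\Psi$. The same holds for $\psi^{-1}$, so $\Psi$ is an automorphism. Any automorphism with the two stated properties has its graph in $Z$. It therefore sends $p$ to $\tilde p$, agrees with $\psi$ nearby, and equals $\Psi$. Applied to $q\mapsto\overline{\Psi(\bar q)}$, this shows that $\Psi$ commutes with conjugation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\cG_d$ consist of the regular fields that satisfy the conclusion of Theorem~\ref{thm:capture}. For $R\in\cG_d$, let $\Omega_R=\cB_{\phi_0}(R)$ for some $\phi_0\in I$ such that this set has null complement. Let $\cD_R(K)$ consist of the densities $f\in\cD(K)$ such that, for all rational $\phi\in I$ and $\delta\in(0,1)$:
\begin{enumerate}[label=(D\arabic*),nosep]
\item if $\|\mu_1\|_{\phi,\delta}<\infty$, then $K\subset\cB_\phi(R)$;
\item if $K\subset\cB_\phi(R)$, then all modal moments of $f$ at the sinks reached from $K$ are nonzero.
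\end{enumerate}
Condition (D1) is generic by Lemma~\ref{lem:nocancel}. Each $m_{p,\nu}$ is a continuous affine function of $f$. It is not identically zero, because $K_p$ contains a ball and the $z_j$ are local coordinates. Its zero set is therefore closed and nowhere dense in the convex set $\cD(K)$. Hence $\cD_R(K)$ is residual.

Take two models as in the theorem. Their moments are analytic near $[0,T]$, so they have the same germs at $0$. By compactness, $K\subset\cB_\phi(R)$ for some rational $\phi$ near $\phi_0$. The characteristics from $K$ are holomorphic near any fixed segment of the ray $\omega[0,\infty)$. Beyond a long enough segment, linearization shows that they converge exponentially throughout a cone about the ray. Hence $\|\mu_1\|_{\phi,\delta}<\infty$ for a small rational $\delta$. Condition (D1) for the second model now gives $\tilde K\subset\cB_\phi(\tilde R)$, and the moments of the two models agree on the whole ray.

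By (D2), Lemma~\ref{lem:recon} applies to both models. It gives $d=\tilde d$ and a bijection $p\mapsto\tilde p$ between the sinks that are reached. This bijection preserves $\lambda$, $x(p)$, $h$ and the $m_\nu$ with $\nu\ne0$. Each map $\tilde U_{\tilde p}\circ U_p^{-1}$ therefore preserves $x$ and conjugates the fields. By Lemma~\ref{lem:extend}, including its uniqueness assertion, all these maps extend to the same real automorphism $\Psi$.

It remains to compare the densities. Let $\Pi=\prod_p(x-x(p))$, the product being over the sinks reached, and let $g$ be any polynomial. By \eqref{eq:modal},
\[
\int(\Pi g)(\Psi\Phi_{\omega s}q)\,f(q)\,dq=\int(\Pi g)(\tilde\Phi_{\omega s}q)\,\tilde f(q)\,dq
\]
for large $s$, since the constant terms vanish and all other terms agree. Both sides are analytic in $s\ge0$, so equality holds at $s=0$. By the Weierstrass theorem, $\Pi\cdot(\Psi_\#f-\tilde f)=0$. Since $\Pi\ne0$ almost everywhere, $\Psi_\#f=\tilde f$. \qed

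\section{Minimality, stability and accuracy}\label{sec:stability}

When the ensemble settles to an equilibrium in real time, complex time is not needed and the hypotheses can be stated explicitly.

\begin{definition}[Relaxing model]
A \emph{relaxing model} consists of a real-analytic field $R$ on an open subset of $\R^d$, an equilibrium $p$ with all $\Re\lambda_j<0$, and a probability density $f$ with compact support in the basin of $p$. It is \emph{observable} if no eigenvector of $DR(p)$ has zero $x$-component. It is \emph{nondegenerate} if $p$ is visible and all $m_\nu$ are nonzero.
\end{definition}

Visibility includes observability and rational independence of the eigenvalues. Among polynomial fields of any fixed degree at least two with a sink at $p$, it holds almost everywhere, by \eqref{eq:example} and Fubini's theorem. Nondegeneracy then excludes only countably many linear conditions on $f$. Nonlinearity is essential, since for a linear field $\mu_1$ and $\mu_2$ depend only on the mean and covariance of $f$.

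\subsection{The minimal model is unique}

In the next theorem the competitor need not be generic.

\begin{theorem}[Minimal realization]\label{thm:minimal}
Let $(R,f)$ be a nondegenerate relaxing model, and let $(\tilde R,\tilde f)$ be any relaxing model with the same $\mu_1$ and $\mu_2$ on some time interval. Then $\tilde d\ge d$, with equality if the second model is also nondegenerate.

Suppose that $\tilde d=d$ and that the second model is observable. Then a real-analytic diffeomorphism between neighborhoods of $p$ and $\tilde p$ preserves $x$, conjugates the fields, and maps one ensemble onto the other at all large times. The paths $(x(t))_{t\ge0}$ have the same law in the two models.
\end{theorem}

\begin{proof}
By analyticity the moments agree for all $t\ge0$. The operator $\tilde L$ acts on $N$-jets of functions at $\tilde p$, with eigenvalues $\nu\cdot\tilde\lambda$ for $|\nu|\le N$. Let $\chi_N$ be its characteristic polynomial. Then $\chi_N(\tilde L)x=O(|q-\tilde p|^{N+1})$, and so
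\[
\chi_N(\partial_t)\mu_1=O(e^{-c(N+1)t})
\]
with $c$ independent of $N$. In the expansion for the first model, $e^{\lambda_jt}$ has coefficient $m_{e_j}\ne0$. Lemma~\ref{lem:modal} gives $\chi_N(\lambda_j)=0$ for large $N$. Thus $\lambda=\mathsf M\tilde\lambda$ for a matrix $\mathsf M$ of nonnegative integers, which has rank $d$ by rational independence. This proves $\tilde d\ge d$. If both models are nondegenerate, equality follows by symmetry.

Now let $\tilde d=d$ and let the second model be observable. The $\tilde\lambda_j$ are rationally independent, so \eqref{eq:hP} and \eqref{eq:modal} hold for it too; their derivation did not use $P_\nu\ne0$. Also $x(p)=x(\tilde p)=\lim\mu_1$. Let $j'$ index the conjugate of $\tilde\lambda_j$. By uniqueness of the normalized linearization, $\tilde z_{j'}=\overline{\tilde z_j}$ at real points.

In the second moment of $x-x(p)$, the exponent $\tilde\lambda_j+\tilde\lambda_{j'}$ therefore has as its coefficient a positive multiple of $\int|\tilde z_j|^2\tilde f>0$. So it equals $\nu\cdot\lambda$ for some $|\nu|\ge2$, which means $\nu^\top\mathsf M=(e_j+e_{j'})^\top$. The rows of $\mathsf M$ are nonzero vectors of nonnegative integers, so one of them is $e_j^\top$. This holds for every $j$, and after reordering $\tilde\lambda=\lambda$.

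Equations \eqref{eq:ab} now hold for both models with the same left sides. They give $\tilde m_\nu=m_\nu$ for $|\nu|=1$. If $\tilde h$ and $h$ agree below order $|\nu|\ge2$, then $\tilde P_\nu=P_\nu\ne0$. Hence $\tilde m_\nu=m_\nu\ne0$, and then $\tilde h_\nu=h_\nu$. By induction, the real map $\tilde U\circ U^{-1}$ preserves $x$.

The variables $z$ and $\tilde z$ take values in the real subspace $\{z_{j'}=\bar z_j\text{ for all }j\}$. On this subspace the moments $m_\nu$ determine a compactly supported law. So the ensembles correspond at large times, and the outputs have the same law on some $[T,\infty)$. The output paths of the two models form a compact set in $C([0,\infty))$. Restriction to $[T,\infty)$ is continuous and, by analyticity, injective on that set. Hence the laws agree on $[0,\infty)$.
\end{proof}

\subsection{The variance is necessary}

\begin{proposition}[The mean never suffices]\label{prop:mean}
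Every nondegenerate relaxing model shares its mean, for all $t\ge0$, with nondegenerate relaxing models of the same dimension and strictly larger variance.
\end{proposition}

\begin{proof}
For $0<\varepsilon<\frac12$ define, on the basin of $p$,
\[
f^\varepsilon=(1-\varepsilon)f+\varepsilon(\Phi_1)_\#f,\qquad
x^\varepsilon=\sum_{k\ge0}\frac{(-\varepsilon)^k}{(1-\varepsilon)^{k+1}}\,x\circ\Phi_k .
\]
The series converges locally uniformly on a complex neighborhood of the basin, and $x^\varepsilon\to x$ there as $\varepsilon\to0$. For small $\varepsilon$, the functions $(x^\varepsilon,y)$ are therefore analytic coordinates near the compact closure of the forward orbit of $\operatorname{supp}f$. In these coordinates $(R,f^\varepsilon)$ is a relaxing model with observable $x^\varepsilon$.

The identity $(1-\varepsilon)x^\varepsilon+\varepsilon\,x^\varepsilon\circ\Phi_1=x$ shows that its mean is $\mu_1(t)$ and that its second moment is
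\[
\mu_2(t)+\varepsilon(1-\varepsilon)\int(x^\varepsilon-x^\varepsilon\circ\Phi_1)^2(\Phi_tq)\,f(q)\,dq .
\]
If the integral vanished, analyticity would give $x^\varepsilon=x^\varepsilon\circ\Phi_1$ on the connected basin, and $x^\varepsilon$ would be constant. So the variance is strictly larger.

In the original coordinates $z$, the modal moments are multiplied by $1-\varepsilon+\varepsilon e^{\nu\cdot\lambda}\ne0$, and the $h_\nu$ are divided by the same factors. Each new $P_\nu$ with $|\nu|\ge2$ is a rational function of $\varepsilon$ that is nonzero at $0$. Rescaling the $z_j$ does not affect nonvanishing. Hence the new model is nondegenerate for all but countably many small $\varepsilon$.
\end{proof}

\subsection{Convergence rate}

The eigenvalues and the $h_\nu$ with $|\nu|\le n$ describe the $n$-jet of the observed system at $p$, up to a change of the latent coordinates. They can be estimated by minimizing a finite weak loss of the kind used in \cite{WJ}. The proof uses the annihilating polynomials of Prony's method; see \cite{BaY} for its accuracy on finite sums.

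\begin{theorem}[Nearly Lipschitz stability]\label{thm:rate}
Let $(R,f)$ be a nondegenerate relaxing model, $n\ge1$ and $0<\theta<1$. There are an integer $N\ge n$, constants $\kappa,\tau,C>0$ and a compact neighborhood $V$ of $\lambda$ in $\C^d$ such that the following holds for all small $\varepsilon$. Put $J=\binom{N+d}{d}$ and
\[
t_i=\kappa\log(1/\varepsilon)+i\tau,\qquad0\le i<2J .
\]
Given data with $|Y_{k,i}-\mu_k(t_i)|\le\varepsilon$, minimize
\[
\sum_i\Bigl|Y_{1,i}-\sum_{|\nu|\le N}\hat a_\nu e^{(\nu\cdot\hat\lambda)t_i}\Bigr|^2+\sum_i\Bigl|Y_{2,i}-\sum_{|\nu|\le N}\hat b_\nu e^{(\nu\cdot\hat\lambda)t_i}\Bigr|^2
\]
over $\hat\lambda\in V$ and $\hat a_\nu,\hat b_\nu\in\C$. Apply \eqref{eq:recursion} to any minimizer. Then
\[
|\hat\lambda-\lambda|+\max_{1\le|\nu|\le n}\bigl(|\hat h_\nu-h_\nu|+|\hat m_\nu-m_\nu|\bigr)\le C\varepsilon^\theta .
\]
\end{theorem}

\begin{proof}
Let $c_-$ and $c_+$ be the least and the greatest of the $|\Re\lambda_j|$. Choose $\kappa$ with $nc_+\kappa<1-\theta$, and then $N\ge n$ with $(N+1)c_-\kappa\ge1$. Choose $\tau$ so that the nodes $w_\nu=e^{\tau\nu\cdot\lambda}$, $|\nu|\le N$, are distinct. Take $V$ so small that the nodes $\hat w_\nu=e^{\tau\nu\cdot\hat\lambda}$ range over disjoint compact sets, and that $|\hat\lambda_j-\lambda_j|\le C|\hat w_{e_j}-w_{e_j}|$. The Vandermonde matrices have full rank on $V$, so a minimizer exists.

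The terms of \eqref{eq:modal} with $|\nu|>N$ contribute $O(e^{-(N+1)c_-t_0})=O(\varepsilon)$. The minimal loss is thus $O(\varepsilon^2)$. With $a_0=x(p)$, $A_\nu=a_\nu e^{(\nu\cdot\lambda)t_0}$ and $\hat A_\nu=\hat a_\nu e^{(\nu\cdot\hat\lambda)t_0}$, it follows that
\[
\sum_{|\nu|\le N}\bigl(A_\nu Q(w_\nu)-\hat A_\nu Q(\hat w_\nu)\bigr)=O(\varepsilon)
\]
for all polynomials $Q$ of degree less than $2J$ with bounded coefficients.

The polynomial $Q_\nu(\zeta)=\prod_{\nu'\ne\nu}(\zeta-w_{\nu'})(\zeta-\hat w_{\nu'})$ is bounded away from zero at $w_\nu$ and at $\hat w_\nu$. Taking first $Q=(\zeta-\hat w_\nu)Q_\nu$ and then $Q=Q_\nu$ gives
\[
|A_\nu|\,|\hat w_\nu-w_\nu|=O(\varepsilon),\qquad|\hat A_\nu-A_\nu|=O(\varepsilon).
\]
Since $|A_{e_j}|\ge c\,\varepsilon^{c_+\kappa}$, the first estimate gives $|\hat\lambda-\lambda|=O(\varepsilon^{1-c_+\kappa})$. For $|\nu|\le n$ the second then gives
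\[
|\hat a_\nu-a_\nu|=O\bigl(\varepsilon^{1-nc_+\kappa}\log(1/\varepsilon)\bigr)=O(\varepsilon^\theta).
\]
The same argument bounds $|\hat b_\nu-b_\nu|$. Up to order $n$, the recursion \eqref{eq:recursion} is a rational map whose denominators do not vanish at the true coefficients. It is therefore Lipschitz near them.
\end{proof}

\begin{remark}[Sample size]
Suppose that each of the $2J$ snapshots contains $M$ independent samples of $x$. By Hoeffding's inequality, $\varepsilon=M^{-1/2}\log M$ is admissible with probability tending to one. For any $\eta>0$, a suitable $\theta$ then gives the error $O(M^{-1/2+\eta})$. This exponent does not depend on $d$, and the number of snapshots does not depend on $M$. The estimator needs $d$ and the neighborhood $V$, but no parametric form for $R$ or $f$. The constants may be very large.
\end{remark}

\section{Conclusion}

For generic analytic models, the mean and variance of one coordinate identify as much as the law of its whole trajectory does. They determine the number of latent variables, the vector field and the initial density, and hence every multi-time statistic. For nondegenerate relaxing ensembles the variance cannot be dropped, and finite jets are recovered at a nearly parametric rate.

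Theorem~\ref{thm:main} is a uniqueness statement, and its use of complex time gives no stability estimate for oscillatory or chaotic dynamics. It also requires a compact support that avoids the closed null set $\R^d\setminus\Omega_R$, and it is not known whether that condition can be removed. Gaussian initial laws and resonant spectra, both of which occur in the experiments of \cite{WJ}, are not covered. Neither are stochastic dynamics, for which products of Koopman eigenfunctions need not be eigenfunctions.

\begin{thebibliography}{99}\small
\bibitem{Aeyels} D.~Aeyels, \emph{Generic observability of differentiable systems}, SIAM J. Control Optim., 19 (1981), pp.~595--603.
\bibitem{An} Q.~An, Y.~Kevrekidis, F.~Lu, and M.~Maggioni, \emph{Unsupervised learning of observation functions in state-space models by nonparametric moment methods}, Found. Data Sci. (2023); arXiv:2207.05242.
\bibitem{AL} L.~Arosio and F.~L\'arusson, \emph{Generic aspects of holomorphic dynamics on highly flexible complex manifolds}, Ann. Mat. Pura Appl., 199 (2020), pp.~1697--1711.
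\bibitem{BaY} D.~Batenkov and Y.~Yomdin, \emph{On the accuracy of solving confluent Prony systems}, SIAM J. Appl. Math., 73 (2013), pp.~134--154.
\bibitem{BY} J.~Botvinick-Greenhouse and Y.~Yang, \emph{On the unique recovery of transport maps and vector fields from finite measure-valued data}, arXiv:2604.07671, 2026.
\bibitem{Browning} A.~P.~Browning et al., \emph{Exact identifiability analysis for a class of partially observed near-linear stochastic differential equation models}, arXiv:2503.19241, 2025.
\bibitem{Chirka} E.~M.~Chirka, \emph{Complex Analytic Sets}, Kluwer, 1989.
\bibitem{GNPT} P.~Gaspard, G.~Nicolis, A.~Provata, and S.~Tasaki, \emph{Spectral signature of the pitchfork bifurcation: Liouville equation approach}, Phys. Rev. E, 51 (1995), pp.~74--94.
\bibitem{Guan} V.~Guan, J.~Janssen, H.~Rahmani, A.~Warren, S.~Zhang, E.~Robeva, and G.~Schiebinger, \emph{Identifying drift, diffusion, and causal structure from temporal snapshots}, arXiv:2410.22729, 2024.
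\bibitem{IY} Yu.~Ilyashenko and S.~Yakovenko, \emph{Lectures on Analytic Differential Equations}, AMS, 2008.
\bibitem{Kellogg} O.~D.~Kellogg, \emph{On bounded polynomials in several variables}, Math. Z., 27 (1928), pp.~55--64.
\bibitem{LM} Y.~Lan and I.~Mezi\'c, \emph{Linearization in the large of nonlinear systems and Koopman operator spectrum}, Phys. D, 242 (2013), pp.~42--53.
\bibitem{Mattila} P.~Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces}, Cambridge University Press, 1995.
\bibitem{Siciak} J.~Siciak, \emph{Separately analytic functions and envelopes of holomorphy of some lower dimensional subsets of $\C^n$}, Ann. Polon. Math., 22 (1969), pp.~145--171.
\bibitem{Sontag} E.~D.~Sontag, \emph{For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification}, J. Nonlinear Sci., 12 (2002), pp.~553--583.
\bibitem{Sussmann} H.~J.~Sussmann, \emph{Existence and uniqueness of minimal realizations of nonlinear systems}, Math. Systems Theory, 10 (1977), pp.~263--284.
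\bibitem{Takens} F.~Takens, \emph{Detecting strange attractors in turbulence}, in Lecture Notes in Math. 898, Springer, 1981, pp.~366--381.
\bibitem{WGJ} Q.~Wang, U.~George, and G.~Jacobs, \emph{Learning hidden-state dynamics from unpaired snapshots with lift--project SDEs}, arXiv:2611.00742, 2026.
\bibitem{WJ} Q.~Wang and G.~Jacobs, \emph{Characteristic sensitivity ensembles for inference of hidden dynamics from marginal observations}, arXiv:2608.06190, 2026.
\bibitem{WS} M.~Wieck-Sosa and C.~R.~Shalizi, \emph{Dynamic models with $p$ parameters are identified by $2p+1$ random features}, arXiv:2607.16035, 2026.
\bibitem{YL} P.~Yu and Q.~Li, \emph{On the identifiability of autonomous stochastic differential equations from time marginals}, arXiv:2612.19814, 2026.
\bibitem{Zeng} S.~Zeng, S.~Waldherr, C.~Ebenbauer, and F.~Allg\"ower, \emph{Ensemble observability of linear systems}, IEEE Trans. Automat. Control, 61 (2016), pp.~1452--1465.
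\end{thebibliography}

\end{document}
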